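\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Dynamical perturbation theory for gapped ground states:\\
convergence at arbitrary coupling after repartitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamical perturbation theory, due to Kenmoe, Smerlak and Zadorin, computes an eigenvector by iterating a quadratic map. Convergence has been proved for small bounded perturbations. Smerlak found numerically that a relaxed version also converges for strong singular perturbations, and asked for a mathematical explanation. We prove that no smallness is needed once the diagonal part is chosen suitably. Consider any self-adjoint Hamiltonian bounded below whose ground state is simple, isolated and not orthogonal to the starting vector, written in a basis that spans a form core. The iteration converges to the ground state whenever the energy denominators dominate a fraction greater than one half of the Hamiltonian and include a large enough constant shift. Such denominators always exist. The theorem covers confining polynomial oscillators of any degree and dimension, and spatially cut-off $P(\varphi)_2$ field theory, at every coupling. Its analogue for the Rayleigh--Schr\"odinger series is false. The shift cannot be omitted in general, but we show that it can be omitted when the correlation energy is small compared with the gap, and for semibounded tridiagonal matrices with increasing diagonal, given sufficient relaxation. For the quartic oscillator in the variational Hermite basis, Smerlak's unshifted scheme converges at all couplings, with relative error $O(\exp(-ck^{3/7}))$ after $k$ steps, uniformly in the coupling.
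\end{abstract}

\section{Introduction}

Perturbation theory builds the ground state of a Hamiltonian from a known state by repeating two operations: applying the perturbation and dividing by energy denominators. The Rayleigh--Schr\"odinger (RS) expansion arranges these operations into a power series. For many physical Hamiltonians that series has radius of convergence zero \cite{Dyson,BW}, and it has to be resummed.

Resummation is justified one class of models at a time, from information about analyticity in the coupling. Pad\'e approximants sum the series of the quartic oscillator \cite{LMSW}, but not that of the octic one \cite{GG}. Borel methods sum both \cite{GGS}. The scaled $\delta$-expansion converges for the quartic oscillator, with error bounds of the form $\exp(-ck^{1/3})$ at order $k$ \cite{GKS}. In the example of Herbst and Simon \cite{HS}, however, all RS corrections to the energy vanish although the energy is shifted.

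Kenmoe, Smerlak and Zadorin \cite{KSZ} arranged the same two operations into the iteration of a quadratic map (see \cite{Kerley} for a related scheme). They proved convergence when the norm of the perturbation times that of the inverse gaps is below $3-2\sqrt2$ \cite{KSZ,KKSZ}. They also asked for a sharper theory, and suggested that another choice of the diagonal part might enlarge the domain of convergence. Smerlak \cite{Sm} then tried Epstein--Nesbet denominators with relaxation. He observed convergence at strong coupling for the quartic, sextic, octic and Herbst--Simon oscillators, and left the proof for unbounded perturbations as an open problem. The original contraction argument cannot supply it: for these oscillators the Jacobian at the ground state has $1$ in its essential spectrum (Theorem~\ref{thm:osc}).

In this paper we show that the freedom in the diagonal part removes every restriction on the size of the perturbation. If a semibounded Hamiltonian has a simple isolated ground state that overlaps the starting vector, then the quadratic map converges to it once the denominators are scaled and shifted (Theorem~\ref{thm:main}). We assume no analyticity, no relative boundedness with respect to a solvable Hamiltonian, and no regularity of the ground state. We then give two cases in which no shift is needed (Theorems~\ref{thm:small} and~\ref{thm:jacobi}) and an example in which it is. Finally we treat anharmonic oscillators, where we find the stability threshold for the relaxation parameter and, in the quartic case, a rate of convergence (Theorems~\ref{thm:osc} and~\ref{thm:quartic}). Proofs are in the Supplementary Material (SI).

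Scaling the denominators goes back to Feenberg \cite{Fe}. Level shifts are standard in self-consistent field calculations \cite{SH}, where large shifts were analysed by Canc\`es and Le Bris \cite{CLB}. The closest rigorous theory is that of preconditioned inverse iteration \cite{KN,Ys,AKSV}, a similar recursion based on the Rayleigh quotient. The analyses cited need a good starting vector and a preconditioner comparable to the Hamiltonian from both sides. No diagonal preconditioner has the second property for an anharmonic oscillator. Theorem~\ref{thm:main} needs only a nonzero overlap and a one-sided bound.

\section{Results}

\subsection{The quadratic map for unbounded Hamiltonians}

Let $H$ be self-adjoint and bounded below, with form domain $\cQ(H)$, and let $e\in\cQ(H)$ be a unit vector. Except in Theorem~\ref{thm:jacobi} we assume:
\begin{itemize}
\item[(G)] The bottom $E_0$ of the spectrum is a simple isolated eigenvalue, and its eigenvector $\phi$ is not orthogonal to $e$.
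\end{itemize}
We normalize $\ip e\phi=1$ and write $E_1$ for the bottom of the rest of the spectrum. On $X=\cQ(H)\cap e^\perp$ we use the energy norm $\|v\|_X^2=\ip v{(H-E_0)v}$, which is equivalent to the form norm. All operator inequalities are meant in the sense of forms.

Call a self-adjoint operator $K\ge0$ on $e^\perp$ \emph{admissible} if $\cQ(K)$ is a dense subspace of $X$. The main case is that of an orthonormal basis $e=e_0,e_1,\dots$ spanning a form core of $H$. There, a diagonal $K\ge0$ is admissible as soon as $H\le\tau K+C_0$ on finite combinations of $e_1,e_2,\dots$ for some constants $\tau,C_0>0$, and the inequality extends to $\cQ(K)$ by closure.

For an admissible $D$ with bounded inverse, define on the affine chart $e+X$
\begin{equation}\label{map}
F(z)=z-D^{-1}r(z),\qquad r(z)=Hz-E(z)z,\qquad E(z)=\ip e{Hz}.
\end{equation}
The residual $r(z)$ annihilates $e$. We regard it as a functional on $X$, so that $D^{-1}r(z)\in\cQ(D)$. With the convention $De=0$ and $\Delta=H-D$, we have
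\[
F(z)=e-D^{-1}\big(\Delta z-\ip e{\Delta z}z\big).
\]
This is exactly the single-vector map of \cite{KSZ} for the partition $H=D+\Delta$. Put
\[
z^{(k)}=F^{\circ k}(e),\qquad E^{(k)}=E(z^{(k)}).
\]
We say that \emph{the iteration converges} if $\|z^{(k)}-\phi\|_X\to0$. This implies $E^{(k)}\to E_0$, by \eqref{res} below. Since the iterates stay in the chart, the overlap condition in (G) is necessary.

Relaxing $F$ to $(1-\alpha)z+\alpha F(z)$ is the same as replacing $D$ by $D/\alpha$. The scheme of \cite{Sm} is therefore the case $\sigma=0$ of
\begin{equation}\label{EN}
D_n=\frac{H_{nn}-H_{00}}{\alpha}+\sigma,\qquad n\ge1.
\end{equation}
We call $\sigma$ the level shift.

\subsection{Convergence at arbitrary coupling}

\begin{theorem}\label{thm:main}
Assume \textup{(G)}. Let $K$ be admissible, with $H\le\tau K+C_0$ on $\cQ(K)$ for some $\tau<2$ and $C_0$. There is $\sigma_0$ such that the iteration with $D=K+\sigma$ converges for every $\sigma\ge\sigma_0$. Moreover,
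\[
\lim_{t\to\infty}\ \sup_{\sigma\ge\sigma_0}\ \sup_{k\ge t\sigma}\ \|z^{(k)}-\phi\|_X=0 .
\]
\end{theorem}

The proof (SI~\ref{si:main}) has two parts. For a number of steps proportional to $\sigma$, the orbit follows the normalized imaginary-time evolution of $e$, and this brings it near $\phi$. One must then show that it stays there and converges, although $F$ need not be a contraction. We do this with a fixed-point lemma whose basin of attraction depends only on an upper bound for $D^{-1}(H-E_0)$.

A suitable $K$ can always be read off from the diagonal of $H$.

\begin{corollary}\label{cor:all}
Assume \textup{(G)}, and let $e=e_0,e_1,\dots$ be an orthonormal basis spanning a form core of $H$. Fix $E_-\le E_0$. For all large $\sigma$, the iteration converges with
\[
D_n=n(n+1)(H_{nn}-E_-)+\sigma .
\]
\end{corollary}

Indeed, for finitely supported $v\perp e$, the triangle and Cauchy--Schwarz inequalities and the identity $\sum_{n\ge1}1/(n(n+1))=1$ give
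\[
\ip v{(H-E_-)v}\le\Big(\sum_n|v_n|\sqrt{H_{nn}-E_-}\Big)^2\le\sum_n n(n+1)(H_{nn}-E_-)|v_n|^2 .
\]
Much smaller denominators suffice for sparse matrices. A Hermitian matrix $U$ with finitely many nonzero entries in each row satisfies
\begin{equation}\label{gersh}
U\le\Gamma(U):=\diag\Big(\sum_m|U_{nm}|\Big).
\end{equation}

Here are three applications.

\emph{Polynomial oscillators.} Let $H=p^2+V(x)$ on $L^2(\mathbb R^d)$, with $V$ a polynomial tending to $+\infty$ at infinity. The Hermite functions span a core, the spectrum is discrete, and the ground state is simple and positive \cite{RS}. Thus (G) holds with $e$ the Gaussian, and we may take $K=\Gamma(H)$. Double wells and the Herbst--Simon potential $x^2+2\lambda x-2\lambda x^3+\lambda^2x^4$ are included.

\emph{Field theory.} Let $H=H_0+\lambda U$, $\lambda>0$, with $H_0$ the free massive boson Hamiltonian in one space dimension. Take $U=\int g(x){:}P(\varphi(x)){:}\,dx$, where $0\le g\in C_c^\infty$ and $P$ is a polynomial of degree $2s$ that is bounded below. It is known \cite{Si} that $H$ is semibounded and essentially self-adjoint on $C^\infty(H_0)$, that its ground state is simple, isolated and overlaps the Fock vacuum, and that $U\le C(N+1)^s$, with $N$ the number operator. Theorem~\ref{thm:main} applies with $K=H_0+\lambda C(N+1)^s$.

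\emph{Excited levels.} Suppose the lowest $j$ eigenvalues of $H$, counted with multiplicity, are separated from the rest of the spectrum. Their sum is then the simple isolated ground energy of $j$ free fermions. Corollary~\ref{cor:all} computes it from any Slater determinant of basis vectors with nonzero overlap, and at least one such determinant exists.

\subsection{Contrast with RS perturbation theory}

Corollary~\ref{cor:all} has no counterpart for the RS series. Take $H=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $D=\diag(0,\delta)$, with any complex $\delta\ne0$. The eigenvalues of $D+t(H-D)$ branch at $t=\delta/(\delta\pm2i)$. One of these points lies in the open unit disk, because $|\delta+2i|^2+|\delta-2i|^2>2|\delta|^2$. So the series diverges at $t=1$ for every diagonal partition.

On the other hand, the uniformity in Theorem~\ref{thm:main} lets us keep the RS coefficients while gaining convergence. It also removes the need to know $\sigma_0$.

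\begin{corollary}\label{cor:rational}
Let $H=H_0+\lambda U$ on $L^2(\mathbb R^d)$, where $H_0=p^2+|x|^2-d$ and $U$ is a real polynomial bounded below. In the Hermite basis, let $\hat z^{(k)}(\lambda)$ be the result of $k$ iterations from $e$ with
\[
D=H_0+\lambda\big(\Gamma(U)+\sqrt k\big).
\]
Then $\hat z^{(k)}$ is a rational function of $\lambda$ that agrees with the RS series through order $k$, and $\hat z^{(k)}(\lambda)$ converges to the ground state for every $\lambda\ge0$.
\end{corollary}

The case $\lambda=0$ is trivial. For $\lambda>0$, apply Theorem~\ref{thm:main} with $K=H_0+\lambda\Gamma(U)$ and $\sigma=\lambda\sqrt k$, noting that both $\sigma$ and $k/\sigma$ tend to infinity. For the other claims, write
\[
F(z)=e+\lambda D^{-1}\big[(\Gamma(U)+\sqrt k)(z-e)-Uz+\ip e{Uz}z\big].
\]
Each iterate has finitely many nonzero coordinates, all rational in $\lambda$. The formal RS series is a fixed point of $F$, and each application of $F$ gains one power of $\lambda$ in the difference of two formal series.

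\subsection{Convergence without a level shift}

The shift is unnecessary when the correlation energy $\ip e{He}-E_0$ is small compared with the gap. The perturbation itself may be unbounded.

\begin{theorem}\label{thm:small}
Assume \textup{(G)}. Let $D$ be admissible, with $H-E_0\le\tau D$ on $\cQ(D)$ and $1\le\tau<2$. The iteration converges if
\[
\ip e{He}-E_0\le\frac{(2-\tau)^2}{30\,\tau^2}\,\big(E_1-\ip e{He}\big).
\]
\end{theorem}

For tridiagonal matrices neither smallness nor a gap is needed, because the orbit is monotone. A diagonal unitary change of basis makes nonzero off-diagonal entries negative, so we assume that they are.

\begin{theorem}\label{thm:jacobi}
Let $H$ be a finite or semi-infinite real symmetric tridiagonal matrix with all $H_{n,n+1}<0$. Suppose the infimum $E_0$ of $\ip v{Hv}$ over finitely supported unit vectors is finite. Let $0<D_1\le D_2\le\cdots$ satisfy
\[
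H-E_0\le\tilde D:=\diag(D_1,D_1,D_2,D_3,\dots).
\]
Then $E^{(k)}$ decreases to $E_0$. Each coordinate of $z^{(k)}$ increases to that of a positive solution of $H\phi=E_0\phi$. If $\phi\in\ell^2$, the convergence also holds in $\ell^2$.
\end{theorem}

Conjugating $H-E_0\ge0$ by $\diag((-1)^n)$ shows that $H-E_0\le2\diag(H_{nn}-E_0)$. So if $H_{00}<H_{11}\le H_{22}\le\cdots$, Theorem~\ref{thm:jacobi} applies to \eqref{EN} with $\sigma=0$ and
\[
0<\alpha\le\frac{H_{11}-H_{00}}{2(H_{11}-E_0)}.
\]
This covers the quantum pendulum (in the even sector) and the rigid rotor in an electric field (in the axially symmetric sector), at any field strength.

\subsection{An explicit $3\times3$ example}

Relaxation alone is not enough in general, even if $H_{00}$ is the smallest diagonal entry. Take
\[
H=\begin{pmatrix}9&8&-25\\8&10&-28\\-25&-28&81\end{pmatrix},\qquad\phi=\begin{pmatrix}1\\2\\1\end{pmatrix}.
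\]
Here $H\phi=0$ and the lower $2\times2$ block is positive definite, so (G) holds. For \eqref{EN} with $\sigma=0$, the Jacobian is
\[
F'(\phi)=1-\alpha\begin{pmatrix}1&0\\0&1/72\end{pmatrix}\begin{pmatrix}-6&22\\-36&106\end{pmatrix}.
\]
The product of the two matrices has trace $-163/36$ and determinant $13/6$, so both its eigenvalues have negative real part. The ground state is therefore repelling for every $\alpha>0$. By Theorem~\ref{thm:main}, a large shift restores convergence.

\subsection{Anharmonic oscillators}

For one-dimensional oscillators the condition $\tau<2$ gives the exact stability threshold for the relaxation parameter.

\begin{theorem}\label{thm:osc}
Let $H=p^2+V(x)$, with $V$ a real polynomial of degree $2s\ge4$ and positive leading coefficient. Use the denominators \eqref{EN} in the eigenbasis of $p^2+x^2$, and put $\alpha_s=2\binom{2s}{s}4^{-s}$.
\begin{itemize}
\item[(a)] If $0<\alpha<\alpha_s$, the iteration converges for all large $\sigma$.
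\item[(b)] If $0<\alpha<\alpha_s$ and $V=x^2+\lambda x^{2s}$, it converges with $\sigma=0$ for all sufficiently small $\lambda>0$.
\item[(c)] For any $\alpha>0$ and any $\sigma$ making all $D_n$ positive, the essential spectrum of $F'(\phi)$ on $X$ contains $1$. If $\alpha>\alpha_s$, it also contains a point below $-1$, so that $\phi$ is linearly unstable.
\end{itemize}
\end{theorem}

For $s=2,3,4,5$ the thresholds are $3/4$, $5/8$, $35/64$ and $63/128$. The value $\alpha=1/2$ used in \cite{Sm} is thus below the threshold for exactly the degrees tested there, namely $4$, $6$ and $8$.

For the quartic oscillator, the shift can be traded for the variational choice of basis frequency familiar from the operator method \cite{FK}. The resulting scheme has no unspecified parameter.

\begin{theorem}\label{thm:quartic}
Let $H=p^2+x^2+\lambda x^4$ with $\lambda\ge0$, and let $\omega\ge1$ solve $\omega^3-\omega=3\lambda$. Use \eqref{EN} with $\alpha=1/2$ and $\sigma=0$ in the eigenbasis of $p^2+\omega^2x^2$. The iteration converges, and there are absolute constants $C,c>0$ such that
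\[
\|z^{(k)}-\phi\|+\frac{|E^{(k)}-E_0|}{E_0}\le C\exp(-ck^{3/7})\qquad\text{for all }k\ge0,\ \lambda\ge0 .
\]
\end{theorem}

The $k$-th step costs $O(k)$ arithmetic operations. The exponent $3/7$ exceeds the exponent $1/3$ in the bounds for the $\delta$-expansion \cite{GKS}.

\section{Discussion}

We have shown that every simple gapped ground state overlapping the starting vector is the limit of the quadratic iteration of \cite{KSZ}, for a suitable diagonal partition. Rayleigh--Ritz approximations also converge in this generality, but they require the diagonalization of larger and larger matrices. The iteration uses only products with $H$ and division by fixed denominators. It recovers effects that the RS series misses, such as the Herbst--Simon energy shift, as was proposed in \cite{Sm}.

Three questions remain. First, we have not proved the numerical observation of \cite{Sm} in its literal form, with no shift, a fixed basis and large $\lambda$. Our strong-coupling results for anharmonic oscillators use either a shift or the variational basis, and the $3\times3$ example shows that a proof without them must use special features of the model. Second, we give no explicit value of $\sigma_0$. Corollary~\ref{cor:rational} avoids this issue, but a bound in terms of the gap and the overlap would be useful. Third, the map \eqref{map} makes sense for non-Hermitian $H$, whereas our fixed-point lemma relies on the spectral theorem.

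\newpage
\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{The residual in the energy norm}\label{si:setup}

Adding a constant to $H$ does not change $r$, so in SI~\ref{si:setup}--\ref{si:main} we take $E_0=0$. Inner products are antilinear in the first argument. Let $X^*$ be the antidual of $X$, so that $X\subset e^\perp\subset X^*$, and let $A:X\to X^*$ be the isometric isomorphism defined by $H$. Put
\[
w=\phi-e,\qquad c_*=\ip e{He}=\|w\|_X^2,\qquad\gamma=E_1/\|\phi\|^2 .
\]
Evaluating the inequality $H\ge E_1(1-\phi\phi^*/\|\phi\|^2)$ on $v\in X$ and on $e$ gives
\begin{equation}\label{gap}
\|v\|_X^2\ge\gamma\|v\|^2,\qquad\gamma\ge E_1-c_* .
\end{equation}
In particular $\|v\|_{X^*}\le\|v\|_X/\gamma$. Since $H\phi=0$, for $y\in X$ we have
\begin{equation}\label{res}
E(\phi+y)=E(y)=-(w,y)_X,\qquad r(\phi+y)=Ay+(w,y)_X\,(w+y).
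\end{equation}

Let $B$ be admissible with $A\le\tau B$, for some finite $\tau$. Write $\|v\|_B^2=\ip v{Bv}$ and $\|r\|_{B^{-1}}=\|B^{-1}r\|_B$. The form of $B$ is closed and densely defined on the Hilbert space $X$. The self-adjoint operator that represents it has inverse $P=B^{-1}A$. Therefore $P$ is self-adjoint and injective on $X$, and
\begin{equation}\label{P}
0\le P\le\tau,\qquad\|P^{-1/2}v\|_X=\|v\|_B,\qquad\|r\|_{B^{-1}}^2\le\tau\|r\|_{X^*}^2
\end{equation}
for $v\in\cQ(B)$ and $r\in X^*$. We also use the identity
\begin{equation}\label{step}
\|v-B^{-1}r\|_B^2=\|v\|_B^2-2\re\ip vr+\|r\|_{B^{-1}}^2 .
\end{equation}

\subsection{A fixed-point lemma}\label{si:lemma}

The following lemma replaces the Banach fixed-point theorem. It requires no positive lower bound on $P$. The first step of its proof is a discrete form of $L^2$ maximal regularity for parabolic equations \cite{dS}.

\begin{lemma}\label{lem}
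Let $P$ be an injective self-adjoint operator on a Hilbert space, with $0\le P\le\tau$ and $1\le\tau<2$. Put $\kappa=\tau/(2-\tau)$. Suppose that $f(0)=0$ and that $f$ has Lipschitz constant $1/(3\kappa)$ on the ball $\|y\|\le\frac92\kappa\|y_0\|$. Then the sequence
\[
y_{k+1}=(1-P)y_k+Pf(y_k)
\]
stays in this ball and tends to $0$. For every $\xi$ in the range of $P^{1/2}$,
\begin{equation}\label{lembound}
\|y_n\|\le\frac{9\kappa}2\left(\|y_0-\xi\|+\frac{\|P^{-1/2}\xi\|}{\sqrt{(2-\tau)(n+1)}}\right).
\end{equation}
\end{lemma}

\begin{proof}
Compose $f$ with the nearest-point projection onto the ball, which makes the Lipschitz bound global. It suffices to prove \eqref{lembound} for this modified map. The case $\xi=0$ then shows that the orbit never leaves the ball, and density of the range of $P^{1/2}$ gives $y_n\to0$.

Put $S=1-P$ and $f_k=f(y_k)$. Fix $n$, and for a sequence $g$ write $[g]^2=\frac1{n+1}\sum_{k=0}^n\|g_k\|^2$. We claim that
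\begin{equation}\label{maxreg}
g_0=0,\quad g_{k+1}=Sg_k+Ph_k\qquad\Longrightarrow\qquad[g]\le\kappa[h].
\end{equation}
By the spectral theorem it is enough to treat a scalar $P=p\in(0,\tau]$. Then $g$ is the convolution of $h$ with a kernel of $\ell^1$ norm $p/(1-|1-p|)\le\kappa$, and Young's inequality applies.

Apply \eqref{maxreg} to $y_k-S^ky_0$, with $h_k=f_k$. This gives $[y]\le[S^ky_0]+\frac13[y]$, so $[y]\le\frac32[S^ky_0]$.

Next take $g_k=k(y_k-y_{k-1})$, with $g_0=0$. Subtracting consecutive steps of the recursion gives
\[
g_{k+1}=Sg_k+P\big(k(f_k-f_{k-1})+f_k-y_k\big).
\]
Hence $[g]\le\frac13[g]+(\kappa+\frac13)[y]$, that is, $[g]\le\frac12(3\kappa+1)[y]$. The sum $\sum_{k=0}^n(y_k+g_k)$ telescopes to $(n+1)y_n$, and so
\[
\|y_n\|\le[y]+[g]\le\tfrac94(\kappa+1)[S^ky_0]\le\tfrac92\kappa\,[S^ky_0].
\]
Finally $\|S\|\le1$ and
\[
\sum_{k\ge0}\|S^k\xi\|^2=\|(P(2-P))^{-1/2}\xi\|^2\le\frac{\|P^{-1/2}\xi\|^2}{2-\tau}.
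\]
Splitting $y_0=(y_0-\xi)+\xi$ yields \eqref{lembound}.
\end{proof}

\subsection{Small correlation energy: proof of Theorem~\ref{thm:small}}\label{si:small}

By \eqref{res}, the errors $y_k=z^{(k)}-\phi$ obey the recursion of Lemma~\ref{lem} in $X$, with
\[
P=D^{-1}A,\qquad f(y)=-(w,y)_X\,A^{-1}(w+y),\qquad y_0=-w .
\]
On the ball of radius $\rho=\frac92\kappa\sqrt{c_*}$, the Lipschitz constant of $f$ is at most
\[
\gamma^{-1}\sqrt{c_*}\,(\sqrt{c_*}+2\rho)=(1+9\kappa)\,c_*/\gamma\le10\kappa\,c_*/\gamma .
\]
The hypothesis and \eqref{gap} give $c_*/\gamma\le1/(30\kappa^2)$, so Lemma~\ref{lem} applies. \qed

\subsection{Arbitrary coupling: proof of Theorem~\ref{thm:main}}\label{si:main}

We may assume $\tau\ge1$. We always take $\sigma\ge4$ large enough that $A\le\tau D$.

\paragraph{Step 1: a basin of attraction independent of $\sigma$.}
By \eqref{res}, the linear part of the residual is $Ly=Ay+(w,y)_Xw$. It is not symmetric and need not be close to $A$. However, $Y_0L=A$, where
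\[
Y_0r=r-\frac{\ip wr}{1+\|w\|^2}\,w,\qquad r\in X^*.
\]
We absorb an approximation of $Y_0$ into the denominators. The operator domain of $K$ is dense in $\cQ(K)$, hence in $X$. For $\zeta$ in this domain, put
\[
B=K+\sigma\Big(1-\frac{\zeta\zeta^*}{1+\|\zeta\|^2}\Big),\qquad\zeta_\sigma=\sigma D^{-1}\zeta,\qquad Yr=r-\frac{\ip{\zeta_\sigma}r}{1+\|\zeta\|^2}\,\zeta .
\]
Then $BD^{-1}r=Yr$, so $D^{-1}r=B^{-1}Yr$. Also $K+\sigma/(1+\|\zeta\|^2)\le B\le D$, so $A\le\tau B$ for large $\sigma$. The errors $y_k=z^{(k)}-\phi$ therefore obey the recursion of Lemma~\ref{lem} with $P=B^{-1}A$ and
\[
f(y)=y-A^{-1}Yr(\phi+y)=-A^{-1}(Y-Y_0)Ly-(w,y)_X\,A^{-1}Yy .
\]
Since $\zeta-\zeta_\sigma=D^{-1}K\zeta$, we have $\|\zeta-\zeta_\sigma\|_X^2\le\tau\|K\zeta\|^2/\sigma$. Thus $Y-Y_0$ is as small as we wish in operator norm on $X^*$, if we first fix $\zeta$ close to $w$ in $X$ and then take $\sigma$ large.

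Fix $\zeta$ and $\sigma_1$ so that, for $\sigma\ge\sigma_1$, we have $A\le\tau B$ and $\|Y-Y_0\|\le1$, and the linear term of $f$ has norm at most $1/(6\kappa)$. Then fix $\rho>0$, independent of $\sigma$, so that the quadratic term has Lipschitz constant at most $1/(6\kappa)$ on the ball of radius $\frac92\kappa\rho$. If $\|y_m\|_X\le\rho$ for some $m$, then Lemma~\ref{lem}, \eqref{P} and $B\le D$ give
\begin{equation}\label{basin}
\|y_k\|_X\le\frac{9\kappa}2\left(\|y_m-\xi\|_X+\frac{\|\xi\|_D}{\sqrt{(2-\tau)(k-m+1)}}\right)
\end{equation}
for all $k\ge m$ and $\xi\in\cQ(K)$.

\paragraph{Step 2: a smooth path into the basin.}
For $\ell>0$, let $\chi=\mathbf 1_{[0,\ell]}(H)e$ and
\[
u(t)=\frac{\exp(-tH)\chi}{\ip e{\exp(-tH)\chi}} .
\]
By the spectral theorem the denominator is at least $\|\phi\|^{-2}$. So $u$ is a smooth curve in $e+X$, and
\[
u'=-r(u),\qquad\|u(t)-\phi\|_X=\ip{u(t)}{Hu(t)}^{1/2}\le R\exp(-E_1t),\qquad R=\sqrt{c_*}\,\|\phi\|^2 .
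\]
Moreover $\|u(0)-e\|\to0$ as $\ell\to\infty$. Fix $t_*\ge1$ with $R\exp(-E_1(t_*-1))\le\rho/3$.

Let $0<\eta<1$; it will be chosen in Step 3. There are a finite-dimensional subspace $Z$ of the domain of $K$ and a $C^1$ curve $\tilde u:[0,t_*]\to e+Z$ with
\begin{equation}\label{path}
\|\tilde u(0)-e\|\le\eta,\qquad\|\tilde u'+r(\tilde u)\|_{X^*}\le\eta,\qquad\|\tilde u(t)-\phi\|_X\le R\exp(-E_1t)+\eta .
\end{equation}
To see this, take $\ell$ large and set $\tilde u=e+\Pi(u-e)$, with $\Pi$ the orthogonal projection of $X$ onto $Z$. The vectors $u(t)-e$ and $u'(t)$, $0\le t\le t_*$, form a compact subset of $X$. We can thus choose $Z$ so that $\Pi$ is uniformly as close as we wish to the identity on this set. Since $r$ is Lipschitz from bounded subsets of $e+X$ to $X^*$, \eqref{path} follows.

Put $u_k=\tilde u(k/\sigma)$ for $0\le k\le k_*=\lfloor t_*\sigma\rfloor$, and
\[
d_k=D(u_{k+1}-u_k)+r(u_k),\qquad k<k_* .
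\]
As $\sigma\to\infty$, both $\sigma(u_{k+1}-u_k)-\tilde u'(k/\sigma)$ and $K(u_{k+1}-u_k)$ tend to zero uniformly in $k$, because $Z$ is finite-dimensional. Hence $\|d_k\|_{X^*}\le2\eta$ for large $\sigma$.

\paragraph{Step 3: the orbit follows the path.}
The differences $v_k=z^{(k)}-u_k$ lie in $\cQ(K)$ and satisfy
\[
v_{k+1}=v_k-D^{-1}(Av_k+n_k+d_k),\qquad n_k=-E(v_k)(z^{(k)}-e)-E(u_k)v_k .
\]
Suppose $\|v_k\|\le1$. By \eqref{gap}, \eqref{res} and \eqref{path}, we have $\|n_k\|\le C\|v_k\|_X$, where $C$ depends only on $H$ and $e$. Also $\|n_k\|_{D^{-1}}\le\sigma^{-1/2}\|n_k\|$. So \eqref{step} and \eqref{P} give
\begin{align*}
\|v_{k+1}\|_D^2-\|v_k\|_D^2\le{}&-2\|v_k\|_X^2+2C\|v_k\|\,\|v_k\|_X+4\eta\|v_k\|_X\\
&+\Big((\sqrt\tau+C\sigma^{-1/2})\|v_k\|_X+2\sqrt\tau\,\eta\Big)^2 .
\end{align*}
Put $\delta=(2-\tau)/2>0$. For large $\sigma$, the right side is at most
\[
-\delta\|v_k\|_X^2+C_1(\|v_k\|^2+\eta^2),
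\]
with $C_1$ independent of $\eta$ and $\sigma$. Define
\[
s_k=\eta^2+\frac1\sigma\|v_k\|_D^2+\frac\delta\sigma\sum_{j<k}\|v_j\|_X^2 .
\]
Since $D\ge\sigma$, we have $s_k\ge\eta^2+\|v_k\|^2$. Thus $s_k\le1$ implies $s_{k+1}\le(1+C_1/\sigma)s_k$. The vector $v_0=e-\tilde u(0)$ does not depend on $\sigma$, so $s_0\le3\eta^2$ for large $\sigma$.

Now fix $\eta\le\rho/3$ so small that
\[
3\eta^2\exp(C_1t_*)\le\min(1,\delta\rho^2/18).
\]
Then fix $\sigma_0\ge\sigma_1$ so that all the preceding bounds hold for $\sigma\ge\sigma_0$. By induction, $s_k\le\min(1,\delta\rho^2/18)$ for all $k\le k_*$. There are at least $\sigma-2\ge\sigma/2$ integers in $[(t_*-1)\sigma,k_*)$. One of them, $m$, must therefore satisfy $\|v_m\|_X\le\rho/3$. By \eqref{path},
\[
m\le t_*\sigma,\qquad\|y_m\|_X\le\rho,\qquad\|z^{(m)}-e\|_D\le\|v_m\|_D+\|u_m-e\|_D\le C_2\sqrt\sigma ,
\]
with $C_2$ independent of $\sigma$.

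\paragraph{Step 4: conclusion.}
For any $v\in\cQ(K)$, apply \eqref{basin} with $\xi=z^{(m)}-e-v$. Then $y_m-\xi=v-w$, and $\|\xi\|_D\le C_v\sqrt\sigma$ with $C_v$ independent of $\sigma$. For $t>t_*$, $\sigma\ge\sigma_0$ and $k\ge t\sigma$, this gives
\[
\|y_k\|_X\le\frac{9\kappa}2\left(\|v-w\|_X+\frac{C_v}{\sqrt{(2-\tau)(t-t_*)}}\right).
\]
Let $t\to\infty$, and then let $v\to w$ in $X$. \qed

\subsection{Tridiagonal matrices: proof of Theorem~\ref{thm:jacobi}}

Write $a_n=-H_{n,n+1}>0$ and $T(E)=1-\tilde D^{-1}(H-E)$. The zeroth component of the residual vanishes, so $z^{(k+1)}=T(E^{(k)})z^{(k)}$. All iterates have finite support.

For $E\ge E_0$, the tridiagonal matrix $\tilde DT(E)$ is positive semidefinite and has nonnegative entries. In a tridiagonal matrix, the subtracted term of a $2\times2$ minor vanishes unless the minor is principal. Hence all $2\times2$ minors of $T(E)$ are nonnegative.

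We use the likelihood-ratio order from the theory of total positivity \cite{Ka}: write $u\preceq v$ if $u_iv_j\ge u_jv_i$ for all $i<j$. By the Cauchy--Binet formula, $T(E)$ preserves this relation when $E\ge E_0$. If $u_0=v_0=1$, then $u\preceq v$ implies $u\le v$ componentwise.

We show by induction that $z^{(k-1)}\ge0$ and $z^{(k-1)}\preceq z^{(k)}$. This holds for $k=1$, since $z^{(1)}=e+(a_0/D_1)e_1$. Assume it for $k$. Then $z^{(k)}\ge z^{(k-1)}\ge0$, and
\[
(H-E^{(k-1)})z^{(k-1)}=-\tilde D(z^{(k)}-z^{(k-1)})\le0
\]
componentwise. Pairing with $z^{(k-1)}$ gives $E^{(k-1)}\ge E_0$. Also
\[
\delta:=E^{(k-1)}-E^{(k)}=a_0\big(z_1^{(k)}-z_1^{(k-1)}\big)\ge0 .
\]
Applying $T(E^{(k-1)})$ to $z^{(k-1)}\preceq z^{(k)}$ yields $z^{(k)}\preceq z^{(k+1)}+\delta\tilde D^{-1}z^{(k)}$. For $i<j$ this reads
\[
z_i^{(k)}z_j^{(k+1)}-z_j^{(k)}z_i^{(k+1)}\ge\delta\,z_i^{(k)}z_j^{(k)}\big(\tilde D_i^{-1}-\tilde D_j^{-1}\big)\ge0,
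\]
which completes the induction.

Thus every coordinate increases, and $E^{(k)}$ decreases to some $E_\infty\ge E_0$. In particular $z_1^{(k)}$ has a finite limit. If coordinates $0,\dots,n$ have finite limits, then the $n$-th component of the residual tends to zero, and so coordinate $n+1$ has a finite limit too. The limit $\phi\ge0$ solves $H\phi=E_\infty\phi$. It is strictly positive, since the equation would fail at its first zero. For finitely supported $v$,
\[
\ip v{(H-E_\infty)v}=\sum_na_n\phi_n\phi_{n+1}\Big|\frac{v_{n+1}}{\phi_{n+1}}-\frac{v_n}{\phi_n}\Big|^2\ge0 .
\]
Hence $E_\infty=E_0$. The last assertion follows by dominated convergence. \qed

\subsection{The relaxation threshold: proof of Theorem~\ref{thm:osc}}

Let $g>0$ be the leading coefficient of $V$. Write $x=(a+a^\dagger)/\sqrt2$ and $N=a^\dagger a$. The matrix $H$ is banded, and expanding $x^{2s}$ gives
\begin{equation}\label{entries}
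H_{n,n+2j}=g\,(n/2)^s\binom{2s}{s+j}+o(n^s)\qquad(|j|\le s).
\end{equation}
All other entries of row $n$ are $o(n^s)$. So $\Gamma(H)_{nn}/H_{nn}\to4^s/\binom{2s}s=2/\alpha_s$.

(a) Choose $\beta$ with $2/\alpha_s<\beta<2/\alpha$. By \eqref{gersh}, $H\le\beta\diag(H_{nn}-H_{00})+C$. Apply Theorem~\ref{thm:main} with $\tau=\alpha\beta$, taking for $K$ the operator $\alpha^{-1}\diag(H_{nn}-H_{00})$ plus a constant that makes it nonnegative.

(b) Let $\Theta=\diag\big((x^{2s})_{nn}-(x^{2s})_{00}\big)$, so that $\alpha D=2N+\lambda\Theta$. As in (a), $x^{2s}\le\beta\Theta+C$, and $\beta>1$. Since $E_0\ge1$, on $e^\perp$ we have
\[
H-E_0\le2N+\lambda\beta\Theta+\lambda C\le\alpha\beta D
\]
whenever $\lambda C\le2(\beta-1)$. Also $\ip e{He}=1+O(\lambda)$ and $E_1\ge3$. For small $\lambda$, Theorem~\ref{thm:small} applies with $\tau=\max(1,\alpha\beta)$.

(c) By \eqref{entries}, $A\le\tau D$ for some finite $\tau$. By \eqref{res}, $F'(\phi)$ differs from $1-P$, where $P=D^{-1}A$, by an operator of rank at most one. The two have the same essential spectrum. The map $P^{1/2}$ identifies $P$ on $X$ unitarily with $P$ on $(\cQ(D),\|\cdot\|_D)$, where its Rayleigh quotient is $\|v\|_X^2/\|v\|_D^2$.

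Evaluate this quotient on $v^\pm=\sum_{j=0}^{l-1}(\pm1)^je_{n+2j}$. Let $n\to\infty$ and then $l\to\infty$. By \eqref{entries}, the limit is
\[
\alpha\binom{2s}s^{-1}\sum_{|j|\le s}(\pm1)^j\binom{2s}{s+j}.
\]
This equals $2\alpha/\alpha_s$ for the plus sign and $0$ for the minus sign. Each limit is attained along a sequence of vectors with disjoint supports, which are orthogonal in $\cQ(D)$. So the essential spectrum of $P\ge0$ contains $0$ and a point at least $2\alpha/\alpha_s$. \qed

\subsection{The quartic oscillator: proof of Theorem~\ref{thm:quartic}}

\paragraph{Convergence.}
The orbit and the ground state are even, so we work on even functions. Let $a$ be the annihilation operator of frequency $\omega$. Put $N=a^\dagger a$, $q=a+a^\dagger=\sqrt{2\omega}\,x$ and
\[
G=q^2-3=a^2+a^{\dagger2}+2(N-1).
\]
The equation for $\omega$ gives
\[
p^2+x^2+\lambda x^4=2\omega(N+\nu G^2)+\text{const},\qquad\nu=\frac\lambda{8\omega^3}=\frac{1-\omega^{-2}}{24}<\frac1{24}.
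\]
The unshifted scheme \eqref{EN} is invariant under positive affine changes of $H$, so we may take $H=N+\nu G^2$. Since $G^2={:}q^4{:}+6$,
\[
He=6\nu e+h,\qquad h=\nu\sqrt{24}\,e_4,\qquad D=2N+12\nu N(N-1).
\]
From $H\ge N$ we get $0\le E_0\le\ip e{He}\le\frac14$ and $E_1\ge2$. So $E_1-\ip e{He}\ge\frac74$, and $A=H-E_0\ge N-\frac14$ on $e^\perp$. The eigenvalue equation reads $Aw=-h$. Therefore
\[
\ip e{He}-E_0=\ip h{A^{-1}h}\le\frac{24\nu^2}{4-\frac14}\le\frac1{90}.
\]
Writing $G$ as a sum of four terms and using the Cauchy--Schwarz inequality, we find
\[
G^2\le4\big[N(N-1)+(N+1)(N+2)+2(N-1)^2\big]=16N(N-1)+8N+16 .
\]
Hence $A\le\frac43N+\frac23+16\nu N(N-1)\le\frac43D$ on $e^\perp$. Theorem~\ref{thm:small} applies with $\tau=\frac43$, because $\frac1{90}<\frac1{120}\cdot\frac74$.

Its proof, with $\kappa=2$, gives two further facts. The norms $\|y_k\|_X$ and the energies $E^{(k)}$ are bounded by an absolute constant, and $f$ has Lipschitz constant $\frac16$ on a ball containing the orbit. From now on all constants are independent of $\nu$.

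\paragraph{Dissipation.}
Let $d_k=z^{(k+1)}-z^{(k)}$ and $\varrho_k=d_k-f(y_{k+1})+f(y_k)$. Then $d_{k+1}=d_k-D^{-1}A\varrho_k$, and $\|d_k-\frac43\varrho_k\|_X\le(\frac13+\frac29)\|d_k\|_X$. By \eqref{step} and \eqref{P},
\begin{equation}\label{diss}
\|d_k\|_D^2-\|d_{k+1}\|_D^2\ge\tfrac34\Big(\|d_k\|_X^2-\|d_k-\tfrac43\varrho_k\|_X^2\Big)\ge\tfrac12\|d_k\|_X^2 .
\end{equation}

\paragraph{Tails.}
We use the conjugation method of Combes and Thomas \cite{CT}, on finitely supported vectors. Put $\Lambda=N+1$, $W=\exp(b\Lambda^{3/4})$ with $|b|\le1$, and $R_b=WGW^{-1}-G$. Conjugation by $W$ multiplies $a^{\dagger2}$ and $a^2$ on the left by diagonal factors $1\pm\frac32b\Lambda^{-1/4}+O(|b|\Lambda^{-1/2})$, respectively. Since $a^{\dagger2}-a^2=(a^\dagger-a)q+1$, it follows that
\[
\|R_bv\|\le C|b|\big(\|\Lambda^{1/4}qv\|+\|\Lambda^{1/2}v\|\big).
\]
The commutator $[\Lambda^{1/2},q]$ is bounded, so
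\[
\|\Lambda^{1/4}qv\|^2=\ip{q^2v}{\Lambda^{1/2}v}+\ip{qv}{[\Lambda^{1/2},q]v}\le C\big(\|Gv\|^2+\|\Lambda^{1/2}v\|^2\big).
\]
On $e^\perp$ we have $\Lambda+\nu G^2\le CA$. Therefore $\sqrt\nu\,\|R_bv\|\le C|b|\,\|v\|_X$, and the same holds for $R_b^*=R_{-b}$. The operator
\[
U_b=WHW^{-1}-H=\nu(GR_b+R_bG+R_b^2)
\]
thus satisfies $\|U_bv\|_{X^*}\le C|b|\,\|v\|_X$.

The vectors $v_k=W(z^{(k)}-e)$ have finite support and obey
\[
v_{k+1}=v_k-D^{-1}(Av_k+n_k),\qquad n_k=U_bv_k-(E^{(k)}-E_0)v_k+Wh .
\]
By \eqref{step} and \eqref{P} with $\tau=\frac43$, for a small absolute constant $b>0$,
\[
\|v_{k+1}\|_D^2-\|v_k\|_D^2\le-\tfrac12\|v_k\|_X^2+C\|n_k\|_{X^*}^2\le-\tfrac14\|v_k\|_X^2+C(\|v_k\|^2+1).
\]
Insert $A\ge N-\frac14$ on the right. Only a fixed finite set of coordinates of $v_k$ then contributes positively, and these coordinates are bounded because $y_k$ is. So $\|v_k\|_D^2\le Ck$, and $\|Wd_k\|_D^2\le C(k+1)$.

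\paragraph{The rate.}
Fix $n\ge1$, and split $d_k$ into its parts with $N\le n$ and $N>n$. Since $D\le CN^2$ and $N\le CA$,
\[
\|d_k\|_D^2\le Cn\|d_k\|_X^2+C(k+1)\exp(-2bn^{3/4}).
\]
Together with \eqref{diss}, this gives, for some $0<\mu<1$,
\[
\|d_{k+1}\|_D^2\le\Big(1-\frac\mu n\Big)\|d_k\|_D^2+\frac\mu n\,C(k+1)\exp(-2bn^{3/4}).
\]
Iterating from $\|d_0\|_D\le C$, we obtain
\[
\|d_k\|_D^2\le C\exp(-\mu k/n)+Ck\exp(-2bn^{3/4}).
\]
The choice $n=k^{4/7}$ gives $\|d_k\|_D\le C\exp(-ck^{3/7})$. Summing over the steps after $k$, and decreasing $c$, we get $\|y_k\|_X\le C\exp(-ck^{3/7})$. By \eqref{gap} and \eqref{res}, the same bound holds for $\|y_k\|$ and $|E^{(k)}-E_0|$.

In the original units the energy error is multiplied by $2\omega\le C(1+\lambda)^{1/3}$. Comparison with $p^2+x^2$ and with $p^2+\lambda x^4$ shows that the ground energy is at least $c(1+\lambda)^{1/3}$. This proves the bound on the relative error. \qed

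\end{document}
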